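# Personalized News Aggregation without Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Li, and Segal characterize the symmetric equilibria of an election in which a symmetric electorate on a line learns about valence from an attention-maximizing infomediary. We remove both symmetry restrictions. Under personalized news, and on any policy space, a pair of policies is a pure-strategy equilibrium if and only if it satisfies one inequality per pivotal voter, provided that signals are never conclusive and disagreement among pivotal voters is below a threshold. When the marginal attention cost is convex, as with entropy and quadratic costs, the threshold is sharp, and the original baseline model meets it. If voters also share a convex loss function on a line, the most polarized equilibrium is centered between the two most extreme pivotal voters. We also characterize pure-strategy broadcast equilibria on a line with distance losses and no electoral ties, allowing the infomediary to exclude voters. In the original paper's quadratic example, personalization always lowers polarization once asymmetric equilibria are counted.

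## 1 Introduction

Whether personalized news drives politics toward the extremes is a long-standing concern (Sunstein, 2009; Pariser, 2011). Hu, Li, and Segal (2022; hereinafter, HLS) address it with a model in which an infomediary designs signals about candidate valence so as to capture voters' attention. This paper asks which policies can arise in that model when neither the electorate nor the equilibrium has to be symmetric.

The main theorem of HLS, their Theorem 3, concerns three types of voters placed symmetrically on a line. It says that the profile $(-a,a)$ is an equilibrium exactly when $a$ is at most a positive number, the *policy latitude* of a *disciplining* voter. Their online appendix admits more types but keeps the line and both symmetries.

Symmetry does real work in their argument. A deviating candidate may win some voters and lose others, and HLS dispose of such deviations by pairing each voter who is won with a mirror image who is lost. No such pairing exists at an asymmetric profile, in an asymmetric electorate, or on a general policy space.

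We use a property of optimal signals instead. Call a voter's preference for one candidate's policy over the other's his *bias*, and let $\bar w$ be the bias at which he stops consuming news. We show that a voter who is about to support a candidate keeps doing so after any move to a policy that costs him less than a constant $\kappa>0$, whatever the initial profile. For *regular* attention costs, those with a convex marginal cost, we prove that $\kappa=\bar w$. Entropy and quadratic costs are regular. Here and in all results on personalized news, we assume that optimal signals never reveal the state conclusively.

Our main theorem applies to any policy space and any *cohesive* electorate. In a spatial model, cohesion holds if each pivotal voter loses less than $\kappa$ at each other pivotal voter's bliss point. The theorem says that a profile is an equilibrium if and only if, for every pivotal voter,

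$$\text{average loss from the two policies}\ \le\ \xi(\text{bias}),$$

where the function $\xi$ depends only on the attention cost. In particular, cohesive electorates have pure-strategy equilibria in any dimension. For regular costs, the baseline electorate of HLS is cohesive under their own feasibility assumption, and the threshold cannot be raised.

We next prove that $\xi$ is strictly decreasing for regular costs. In a cohesive electorate on a line with a common convex loss function, the pivotal voter farthest from the candidates' midpoint is therefore disciplining. The most polarized equilibrium is centered at the midrange of the pivotal bliss points, wherever the median may be. In the baseline model, centrists discipline only if they are a majority. For entropy costs, HLS observe this only numerically.

For broadcast news, we characterize all pure-strategy equilibria on a line with distance losses and no electoral ties, without assuming that everybody is served. Asymmetric equilibria matter here. In the quadratic example of HLS, personalization raises symmetric polarization for some parameters. We show that it lowers polarization throughout that example once all pure-strategy equilibria are counted.

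Section 2 presents the model, Section 3 analyzes it, and Section 4 gives extensions. Section 5 discusses the literature and Section 6 concludes. Proofs are in Appendix A.

## 2 Model

### 2.1 Setup

Office-motivated candidates $L$ and $R$ choose policies $\ell$ and $r$ from an arbitrary set $\mathcal A$. There is a finite set $\mathcal K$ of voter types, with masses $q_k>0$ summing to one. Type $k$ has a loss function $d_k:\mathcal A\to\mathbb R_+$ that vanishes at a bliss point $t_k$. Voting is expressive, and the gain from voting for $R$ rather than $L$ is $v_k+\omega$, where

$$v_k=d_k(\ell)-d_k(r)$$

and the valence state $\omega$ is uniform on $\{-1,1\}$. We call $w_k=|v_k|$ the type's *bias*. The majority wins, and an electoral tie is settled by a fair coin.

We identify a signal with the distribution of the posterior mean $\mu$ of $\omega$. This distribution has mean zero and finite support in $[-1,1]$. The signal takes attention $\mathbb E h(\mu)$, which costs $\lambda>0$ per unit. Write $c=\lambda h$. Type $k$ consumes a nondegenerate signal if and only if

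$$\mathbb E(v_k+\mu)^+-v_k^+\ge \mathbb E c(\mu).$$

A degenerate signal counts as no consumption.

A monopolistic infomediary maximizes total attention. Under *personalized* news it offers each type its own signal, and these signals are independent conditional on $\omega$. Under *broadcast* news it offers one signal to everybody.

Signal design and consumption take place simultaneously with the choice of policies. Voters then see the actual policies and their signal realizations, and vote. An indifferent consumer votes according to the sign of his posterior. An indifferent type that consumes no news follows a fair coin, one per type, independent of everything else.

An *equilibrium* is a perfect Bayesian equilibrium with these tie-breaking rules in which the candidates and the infomediary use pure strategies. *Policy polarization* is the supremum of $|r-\ell|/2$ over all equilibria when $\mathcal A=\mathbb R$.

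### 2.2 Model discussion

**Attention cost.** We maintain the cost assumption of HLS throughout.

**Assumption 1.** *The function $h$ is even, strictly convex, continuous on $[-1,1]$, and twice differentiable on $(-1,1)$, with $h(0)=0$.*

The next assumption is used only for personalized news.

**Assumption 2.** *For no bias does an optimal personalized signal have a posterior equal to $\pm1$.*

HLS impose such an interiority condition in their Proposition 2, but not in their main theorem. It implies $c(1)>1/2$, since otherwise an unbiased voter would be told the state. Conversely, it holds if $c(1)>1/2$ and either $h(\mu)=\mu^2$ or $h'(1^-)=\infty$ (Appendix A.1). The latter case includes entropy.

**Definition 1.** The cost is *regular* if $h''$ is nondecreasing on $[0,1)$.

Both examples in HLS are regular: $h''=2$ for the quadratic cost, and $h''(\mu)\propto1/(1-\mu^2)$ for entropy.

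**Model assumptions.** The *baseline model* of HLS has $\mathcal A=\mathbb R$, *distance losses* $d_k(a)=|a-t_k|$, bliss points $-t,0,t$ with $t>0$, and $q_{-1}=q_1$. Our tie-breaking rule for consumers is theirs. They need none for non-consumers, because they assume that everybody consumes news at the profiles they study.

## 3 Analysis

### 3.1 Optimal signals

Define

$$\bar w=\max_{s\in[0,1]}\{s-c(s)\}>0.$$

Consider a voter who leans toward $L$ with bias $w\ge0$. A voter who leans toward $R$ receives the mirror image of his signal.

**Lemma 1.** *Suppose $c(1)>1/2$.*

*(i) If $w\ge\bar w$, the voter consumes no signal.*

*(ii) If $w<\bar w$, his optimal personalized signal is unique and has two posteriors, $-x(w)<0$ and $y(w)>w$. The functions $x$ and $y$ are continuous, $x(0)=y(0)$, and $x(w)\to0$ as $w\to\bar w$.*

*(iii) The constant $\kappa=\inf_{0\le w<\bar w}\min\{x(w)+w,\ y(w)\}$ lies in $(0,\bar w]$.*

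Uniqueness, binary support, and the strict obedience property $y(w)>w$ are due to HLS (Theorem 1). We include a short proof for completeness.

**Definition 2.** The *latitude function* is

$$\xi(w)=\min\{x(w)+w/2,\ y(w)-w/2\}\quad\text{for } 0\le w<\bar w,$$

and $\xi(w)=-\infty$ for $w\ge\bar w$.

In the baseline model, the personalized policy latitudes of HLS are $x(2t)+t$, $x(0)$, and $y(2t)-t$. Their minimum is thus $\min\{\xi(0),\xi(2t)\}$.

The next lemma contains our main findings on optimal signals.

**Lemma 2.** *Under Assumption 2 and a regular cost, (i) $\kappa=\bar w$; (ii) $x(w)$ and $y(w)-w$ are strictly decreasing on $[0,\bar w)$; and (iii) so is $\xi(w)$.*

As a voter grows more biased, the endorsement of his favored candidate weakens to nothing. Part (i) says that the bias and the endorsement nevertheless add up to at least $\bar w$.

### 3.2 Equilibrium policies

**Key concepts.** A type is *pivotal* if its vote changes the winning probabilities for some votes of the other types. This depends only on the masses. In the baseline model, only the centrists are pivotal if $q_0>1/2$, and all types are pivotal otherwise.

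**Definition 3.** A policy $a$ is *tolerable* if $d_k(a)<\kappa$ for every pivotal $k$. The electorate is *cohesive* if for every policy $a$ there is a tolerable policy $\hat a$ with $d_k(\hat a)\le d_k(a)$ for every pivotal $k$.

An electorate with one pivotal type is always cohesive. Suppose next that $\mathcal A=\mathbb R^n$ and that each loss increases with the Euclidean distance from the bliss point. Then the electorate is cohesive if

$$d_k(t_j)<\kappa\quad\text{for all pivotal } j,k.$$

To see this, let $\hat a$ be the projection of $a$ onto the convex hull of the pivotal bliss points. Projection weakly reduces the distance to each of these points, and each $d_k$ attains its maximum over the hull at a vertex.

The feasibility assumption of HLS, their Assumption 2(i), implies $2t<\bar w$. By Lemma 2, their baseline electorate is therefore cohesive for every regular cost that satisfies Assumption 2.

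**Personalized case.** We can now state the main theorem.

**Theorem 1.** *Suppose that news is personalized, Assumption 2 holds, and the electorate is cohesive. Then $(\ell,r)$ arises in equilibrium if and only if*

$$\frac{d_k(\ell)+d_k(r)}2\le\xi\big(|d_k(\ell)-d_k(r)|\big)\tag{$\ast$}$$

*for every pivotal type $k$. In particular, any two tolerable policies form an equilibrium, so equilibria exist. The "if" direction does not require cohesion.*

**Proof sketch.** Condition $(\ast)$ says that type $k$ consumes news and that no candidate can overturn bad news by moving to $t_k$. It is clearly sufficient. The difficulty with necessity is that a move toward one voter might cost the votes of others. We show that a move to a tolerable policy never costs a pivotal vote, and cohesion lets the candidates confine themselves to such moves. A separate argument shows that no pivotal voter tunes out in equilibrium.

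**Example 1.** Let $h(\mu)=\mu^2$ and $\lambda>1/2$. Then $\kappa=\bar w=1/(4\lambda)$ and $\xi(w)=1/(2\lambda)-3w/2$. In the baseline model with $q_0\le1/2$ and $\lambda t<1/8$, the profile $(-a,a)$ is an equilibrium if and only if $a\le1/(2\lambda)-3t$.

Now add a second issue on which all bliss points equal zero, and let losses be Euclidean distances. The policies $(0,-a)$ and $(0,a)$ form an equilibrium if and only if $a^2+t^2\le1/(4\lambda^2)$. Candidates can thus diverge further on the issue about which voters agree. ♦

On a line, only one of the inequalities $(\ast)$ matters.

**Theorem 2.** *Suppose that news is personalized, Assumption 2 holds, and the cost is regular. Let $\mathcal A=\mathbb R$ and $d_k(a)=\phi(|a-t_k|)$, where $\phi$ is convex and strictly increasing with $\phi(0)=0$. Let $m^*-\tau$ and $m^*+\tau$ be the smallest and largest pivotal bliss points, and suppose $\phi(2\tau)<\bar w$.*

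*(i) A profile arises in equilibrium if and only if $(\ast)$ holds for a pivotal type that is farthest from $(\ell+r)/2$.*

*(ii) The equilibrium values of $|r-\ell|/2$ form the interval $[0,a^*]$, where $a^*$ is the unique solution in $(\tau,\infty)$ of*

$$\frac{\phi(a+\tau)+\phi(a-\tau)}2=\xi\big(\phi(a+\tau)-\phi(a-\tau)\big).$$

*The maximum is attained only at $\{\ell,r\}=\{m^*-a^*,\,m^*+a^*\}$. With distance losses, $a^*=\xi(2\tau)$.*

Masses enter only by determining who is pivotal. Given the two outermost pivotal voters, the location of the median is irrelevant.

**Broadcast case.** Let $\mathcal A=\mathbb R$, with distance losses and distinct bliss points. Suppose that no set of types has mass exactly $1/2$, and let $t_M$ be the median bliss point.

Fix a profile and a broadcast signal that is optimal at that profile, and let $\mathcal C$ be the set of types that consume it. If $\mathcal C\neq\emptyset$, let $-\upsilon_L$ and $\upsilon_R$ be the negative and positive posteriors closest to zero.

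**Definition 4.** A policy $a$ is *secure with margin* $\upsilon$ if, for each $\sigma\in\{-1,1\}$, both of the following sets are minorities:

$$\{k\in\mathcal C:\sigma(t_k-a)>\upsilon\}\cup\{k\notin\mathcal C:\sigma(t_k-a)>\upsilon/2\},$$

$$\{k\notin\mathcal C:\sigma(t_k-a)>0\}.$$

**Theorem 3.** *In this setting, and under Assumption 1 alone, the profile and the signal form an equilibrium if and only if*

*(a) the median type belongs to $\mathcal C$;*

*(b) $\mathcal C$ is a majority or $\Pr(\mu>0)=1/2$; and*

*(c) $\ell$ is secure with margin $\upsilon_L$, and $r$ is secure with margin $\upsilon_R$.*

*If $\mathcal C=\mathcal K$, these conditions reduce to $|\ell-t_M|\le\upsilon_L$ and $|r-t_M|\le\upsilon_R$.*

HLS treat symmetric profiles with $\mathcal C=\mathcal K$. The additional conditions reflect that excluded voters respond to policies alone and are therefore easier to win.

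### 3.3 Comparative statics

We return to the baseline model and ask what is lost by considering only symmetric equilibria.

**Attention cost.** Under personalized news, the answer depends on the shape of the cost.

**Proposition 1.** *Consider the baseline model with personalized news.*

*(i) Suppose that Assumption 2 holds, the cost is regular, and $2t<\bar w$. Then policy polarization equals $\xi(0)$ if $q_0>1/2$, and $\xi(2t)<\xi(0)$ otherwise. It is attained by a symmetric equilibrium.*

*(ii) For any masses and any $N$, there are a cost satisfying Assumptions 1 and 2 and a $t>0$ for which policy polarization exceeds $N$ times the largest symmetric equilibrium policy.*

For regular costs, then, the bound of HLS applies to all equilibria, and centrists are not disciplining when $q_0\le1/2$. For other costs, the bound can fail by any factor.

**Segmentation technology.** With equal masses and a quadratic cost, HLS (Example 1) find that personalization raises symmetric polarization when $1/18<\lambda t<3\sqrt2/4-1$. The ranking is reversed when all equilibria are counted.

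**Proposition 2.** *In the baseline model with equal masses, $h(\mu)=\mu^2$, $\lambda>1/2$, and $\lambda t<1/8$, policy polarization is strictly higher under broadcast news than under personalized news.*

When both candidates shift to the right, left-leaning voters become expensive to serve. The broadcaster drops them and offers the remaining majority a sharper signal, which shelters more distant policies. At $\lambda=1$ and $t=0.06$, symmetric broadcast equilibria reach $0.30$ and personalized equilibria reach $0.32$, but an asymmetric broadcast equilibrium reaches $0.40$.

## 4 Extensions

**Irregular costs.** Without regularity, Lemma 2 no longer guarantees that feasibility implies cohesion. On a line, it is then enough to check four more deviations.

**Proposition 3.** *Suppose that news is personalized and Assumption 2 holds. Let losses be distances on $\mathbb R$, with $|t_j-t_k|<\bar w$ for all pivotal $j,k$. A profile with $\Delta=r-\ell\ge0$ arises in equilibrium if and only if*

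*(i) every pivotal type has $w_k<\bar w$, and those with $t_k\in[\ell,r]$ satisfy $(\ast)$; and*

*(ii) if $\Delta<\bar w$, then for all small $\varepsilon>0$, $R$ does not gain by moving to $\ell+y(\Delta)+\varepsilon$ or $\ell-x(\Delta)-\varepsilon$, and $L$ does not gain by moving to $r-y(\Delta)-\varepsilon$ or $r+x(\Delta)+\varepsilon$.*

**Wider disagreement.** For regular costs, the threshold in Definition 3 cannot be raised.

**Example 2.** Take the baseline model with equal masses, a regular cost satisfying Assumption 2, and any $t>\bar w/2$. Choose $a<\bar w/2$ so large that $x(2a)<t-a$. The extreme types then violate $(\ast)$ at $(-a,a)$.

Yet this profile is an equilibrium, by the pairing argument of HLS. Each candidate wins with probability $1/2$. No deviation wins the centrists after bad news, since $a<\kappa\le x(0)$. After any deviation by $R$, we have $v_{-1}+v_1\le0$. The extreme types' signals are mirror images, so winning one of these types after bad news means losing the other after good news. In that case $R$ needs the centrists and wins with probability at most $1/2$. ♦

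**General voters.** The general theorem in Online Appendix O.1 of HLS takes utilities $u(a,k)$ that are single-peaked at $t_k$, have increasing differences, and satisfy $u(a,k)=u(-a,-k)$. It also assumes that

$$a\mapsto\mu_L(a,k)-u(-a,k)$$

is increasing for $a\ge|t_k|$, where $\mu_L(a,k)$ is type $k$'s negative posterior at $(-a,a)$. For personalized news, HLS verify this assumption for distance utility and for the quadratic cost. The next result covers entropy with any of their utility functions.

**Proposition 4.** *Under personalized news, Assumption 2, and a regular cost, this monotonicity assumption holds for every such $u$, wherever the bias is below $\bar w$.*

## 5 Related literature

**Rational inattention.** The model is that of HLS, which builds on Sims (2003) and Caplin and Dean (2013). We also owe to HLS the idea of a policy latitude and the observation that, on a line, a move to a point between the two policies loses no votes. What is new is that tolerable policies lose no pivotal votes at any profile, together with Lemma 2 and the resulting characterizations.

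Hébert and Zhong (2022) study engagement maximization for a single agent with a general decision problem, and they too find that the agent is left with no surplus. Li and Hu (2020) study accountability with personalized signals in a symmetric electorate. Neither paper has platform competition.

**Electoral competition.** With several issues, deterministic majority competition rarely has a pure-strategy equilibrium (Plott, 1967). Existence can be restored by sufficiently dispersed preference shocks (Lindbeck and Weibull, 1987) or by a sufficiently large, commonly known valence advantage (Ansolabehere and Snyder, 2000; Martin et al., 2022). Cohesion is similar in spirit to the latter condition. Here, however, neither candidate has an advantage ex ante, and perceived valence differs across voters and depends on the anticipated policies. Matějka and Tabellini (2021) study voters who are inattentive to policies rather than to valence.

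## 6 Concluding remarks

In the baseline model with a regular cost and inconclusive signals, symmetric equilibria measure polarization correctly under personalized news. They can understate it under broadcast news, by enough to change the verdict on personalization.

We have not treated mixed strategies, conclusive personalized signals, or, apart from Proposition 3, personalized news in electorates that are not cohesive. Example 2 shows that the last case requires a different characterization.

## A Proofs

### A.1 Proofs for Section 3.1

Let $g(s)=c(s)/s$ and $g(0)=0$. Since $c$ is strictly convex with $c(0)=c'(0)=0$, the function $g$ is continuous and strictly increasing on $[0,1]$.

**Proof of Lemma 1.** The voter values a signal at $\mathbb E(\mu-w)^+$.

*Part (i).* If $w\ge\bar w$, then $(\mu-w)^+\le c(\mu)$, strictly so for $\mu<0$. Every nondegenerate signal has a negative posterior, so none is consumed.

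*Part (ii).* A signal with posteriors $-x<0$ and $y>w$ has value

$$V(x,y)=\frac{x(y-w)}{x+y}\le\min\{x,\ y-w\}$$

and cost $xy\,(g(x)+g(y))/(x+y)$. It is consumed if and only if

$$g(x)+g(y)+w/y\le1.\tag{1}$$

Since $w<\bar w$, (1) holds when $y$ maximizes $s-c(s)$ and $x$ is small. By the bound on $V$, the pairs that satisfy (1) and $V\ge\varepsilon$ form a compact set for each $\varepsilon>0$. So $V$ attains a maximum $V^*(w)>0$ subject to (1), and $V^*$ is nonincreasing. The constraint binds at every maximizer, because $V$ is strictly increasing in both arguments and $(1,1)$ violates (1). Every maximizer therefore costs $V^*(w)$.

Take any consumed signal, and pool its posteriors on $\{\mu>w\}$ and on $\{\mu\le w\}$. This preserves the value, and it strictly lowers the cost unless the signal was binary. The original signal thus has cost $\le$ value $\le V^*(w)$. If its cost equals $V^*(w)$, then the pooled signal is a maximizer and has the same cost, so the original was binary. Hence the optimal signals are exactly the maximizers of $V$ subject to (1).

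A mixture of two optimal signals is optimal and hence binary, which gives uniqueness. At $w=0$ the problem is invariant under reflection, so $x(0)=y(0)$.

Let $w_n\to w<\bar w$. The values $V^*(w_n)$ are bounded away from zero, so every limit point of $(x(w_n),y(w_n))$ has $x>0$ and $y>w$, and satisfies (1). For small $\varepsilon>0$, the pair $(x(w)-\varepsilon,y(w))$ satisfies (1) at $w_n$ for large $n$. The limit point therefore has value at least $V^*(w)$, and uniqueness gives continuity.

Finally, equality in (1) gives $w\,g(x)\le y\,g(x)=y-c(y)-w\le\bar w-w$. So $x(w)\to0$ as $w\to\bar w$.

*Part (iii).* The last limit gives $\kappa\le\bar w$. Moreover,

$$\min\{x+w,y\}\ge w+V^*(w)\ge\min\{\bar w/2,\ V^*(\bar w/2)\}>0.\qquad\blacksquare$$

**Sufficient conditions for Assumption 2.** Let $c(1)>1/2$.

If $c(s)=\lambda s^2$, equality in (1) makes the cost equal to $y-\lambda y^2-w$. This is maximized at $y=1/(2\lambda)<1$, with $x=1/(2\lambda)-2w$.

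Suppose instead that $c'(1^-)=\infty$ and that one of $x,y$ equals $1$, so that the other is below $1$. Lower the former by $\varepsilon$ and raise the latter by $N\varepsilon$. For a large fixed $N$ and small $\varepsilon$, this raises $V$ and preserves (1), contradicting optimality.

**Proof of Lemma 2.** A monotone derivative is continuous, so $c$ is $C^2$ on $(-1,1)$. Since $c'$ is convex on $[0,1)$, so is $g(s)=\int_0^1c'(s\theta)\,d\theta$. On $(0,1)$ we thus have

$$0<g\le sg',\qquad c'=g+sg',\qquad c''=2g'+sg''\ge2g'.\tag{2}$$

**Step 1.** Derive the optimality conditions. Equality in (1) reads

$$y\,g(x)+c(y)-y+w=0.\tag{3}$$

Put

$$B=yg'(y)-\frac wy=c'(y)+g(x)-1,\qquad M=c'(x)+c'(y).$$

The optimum is interior by Assumption 2. Since $V_x/V_y=y(y-w)/(x(x+w))$, the first-order condition is

$$(y-w)B=(x+w)\,xg'(x).\tag{4}$$

Hence $B>0$ and

$$M=1+B+xg'(x)=1+B\,\frac{x+y}{x+w}.\tag{5}$$

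Integration by parts, together with (2)–(4), gives

$$\begin{aligned}\int_{-x}^y(s-w)c''(s)\,ds&=(y-w)c'(y)-(x+w)c'(x)-c(y)+c(x)\\&=(y-w)B-(x+w)\,xg'(x)=0.\end{aligned}\tag{6}$$

As $c''$ is even, (6) says that $wM=\int_x^ys\,c''(s)\,ds$, so $y\ge x$. Let $p=(y-x)/2\ge0$. Regularity gives $c''(p+s)\ge c''(p-s)$ for $s\ge0$, so $\int_{-x}^y(s-p)c''(s)\,ds\ge0$. Comparison with (6) shows that $p\le w$. Thus

$$x\le y\le x+2w.\tag{7}$$

**Step 2.** Prove Part (i). By (4), (7), and (2), we have $B\ge xg'(x)\ge g(x)$, that is, $c'(y)\ge1$. So some $s^*\in(0,y]$ has $c'(s^*)=1$, and

$$\bar w=s^*-c(s^*)<s^*\le y.$$

Suppose that $x+w<\bar w$, so that $x+w<s^*$. Convexity gives $c(s^*)\ge c(y)-(y-s^*)c'(y)$. Substituting (3) and $c'(y)=1+B-g(x)$ yields

$$\bar w\le w+s^*g(x)+(y-s^*)B.$$

Convexity of $g$ gives $s^*g(x)\le xg(s^*)$. Together with (4), it also gives

$$(y-s^*)B\le(y-w)B=(x+w)\,xg'(x)\le x\,s^*g'(s^*).$$

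Therefore $\bar w\le w+xc'(s^*)=w+x$, a contradiction. Both $y$ and $x+w$ are thus at least $\bar w$, and $\kappa=\bar w$.

**Step 3.** Prove Part (ii). Define the positive quantities

$$C=yg'(x),\quad F=(x+w)c''(x),\quad G=(y-w)c''(y),\quad D=CG+BF.$$

The Jacobian of the system (3), (6) with respect to $(x,y)$ has determinant $D$. Since $x$ and $y$ are continuous, the implicit function theorem makes them $C^1$ on $(0,\bar w)$, with $Cx'+By'=-1$ and $Gy'-Fx'=M$. Hence

$$x'=-\frac{G+BM}D<0,\qquad y'=\frac{CM-F}D.\tag{8}$$

By (2) and (7),

$$F\ge\frac{2(x+w)}y\,C>C,\qquad G\ge2(y-w)g'(y)\ge\frac{2(y-w)}y\,B.$$

It follows that $D\ge2BC(x+y)/y$. By (5), we also have $CM-F<C(M-1)=BC(x+y)/(x+w)$. Therefore

$$y'<\frac y{2(x+w)}<1.\tag{9}$$

**Step 4.** Show that $x'<-1/2$ whenever $\delta:=y-x\ge w>0$. By (8), it suffices to prove that $F<2M$ and $C\le2$.

The first inequality follows from

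$$wM=\int_x^ys\,c''(s)\,ds\ge c''(x)\,\frac{w(2x+w)}2>\frac{wF}2.$$

For the second, (1) and the convexity of $g$ give

$$1\ge g(x)+g(y)\ge2g(x)+\delta g'(x).\tag{10}$$

If $\delta\ge x$, then $C\le2\delta g'(x)\le2$.

Suppose instead that $\theta:=\delta/x<1$. Since $\int_x^ys\,c''=wM\le\delta M$ and $M=2c'(x)+\int_x^yc''$,

$$2\delta c'(x)\ge\int_x^y(s-\delta)c''(s)\,ds\ge c''(x)\,\delta\,(x-\delta/2).$$

Thus $c''\le c'(x)/b$ on $[0,x]$, where $b=(2x-\delta)/4\in(0,x)$. So $c'(s)\ge c'(x)\,(1-(x-s)/b)$ on $[x-b,x]$, and integration gives $c(x)\ge b\,c'(x)/2$. By (2), this is equivalent to

$$g(x)\ge\frac{2-\theta}{6+\theta}\,xg'(x).$$

Substituting into (10) gives $xg'(x)\le(6+\theta)/(2+\theta)^2$. Hence

$$C=(1+\theta)\,xg'(x)\le\frac{(1+\theta)(6+\theta)}{(2+\theta)^2}<2.$$

**Step 5.** Prove Part (iii). Fix $w\in(0,\bar w)$. If $y-w/2$ attains the minimum in Definition 2, then $y\le x+w$, and its derivative is negative by (9). If $x+w/2$ attains the minimum, its derivative is negative by Step 4. So $\xi$ is continuous on $[0,\bar w)$ and has a negative right derivative on $(0,\bar w)$. It is therefore strictly decreasing. ∎

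### A.2 Proofs for Section 3.2

**Proof of Theorem 1.** Given the profile, Lemma 1 determines the signals and consumption decisions, so only the candidates' incentives remain to be checked. Candidate $R$'s winning probability is monotone in the votes and depends only on the pivotal types, so we ignore all other types.

Write $\mu_L^k<0<\mu_R^k$ for the posteriors of a consumer. Suppose $v_k=-w\le0$ with $w<\bar w$. Then $d_k(r)=d_k(\ell)+w$, and $(\ast)$ says that $d_k(\ell)\le x(w)$ and $d_k(r)\le y(w)$. The case $v_k>0$ is the mirror image. Thus $(\ast)$ holds if and only if type $k$ consumes news and

$$d_k(\ell)\le|\mu_L^k|,\qquad d_k(r)\le\mu_R^k.\tag{11}$$

**Step 1.** Show sufficiency. On path, all types follow their signals. If $R$ moves to $a'$, then (11) gives $d_k(\ell)-d_k(a')+\mu_L^k\le0$, so he gains no vote. The same is true of $L$.

**Step 2.** Show that, from any profile, $R$ loses no vote by moving to a tolerable policy $a'$. Consider a voter who votes for $R$ on path, and let $\mu$ be his posterior, with $\mu=0$ for a non-consumer. There are three cases.

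- He is a consumer with $v_k\le0$. Then $\mu=y(w_k)\ge\kappa$.
- He is a consumer with $v_k>0$. Then $d_k(\ell)+\mu\ge w_k+x(w_k)\ge\kappa$.
- He is a non-consumer. Then $d_k(\ell)\ge w_k\ge\bar w\ge\kappa$.

In each case $d_k(\ell)-d_k(a')+\mu>0$. The same argument applies to $L$.

**Step 3.** Show that in equilibrium the set $\mathcal N$ of non-consumers is empty. Let $z$ range over the profiles of the consumers' votes. By Assumption 2 and conditional independence, every $z$ has positive probability on path. Let $f(z)$ be $R$'s winning probability given $z$. Let $\overline f(z)$ and $\underline f(z)$ be its values if all of $\mathcal N$ vote for $R$ and for $L$, respectively.

Let $R$ move to the tolerable policy $\hat\ell$ of Definition 3. He loses no vote, by Step 2. Every type in $\mathcal N$ weakly prefers $\hat\ell$ to $\ell$, so with positive probability, independently of $z$, they all vote for him. The move is profitable unless $\overline f=f$. Likewise, $L$'s move to $\hat r$ is profitable unless $\underline f=f$.

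In equilibrium, therefore, $\overline f=\underline f$, and by monotonicity the votes of $\mathcal N$ never matter. Since its members are pivotal, $\mathcal N$ is empty.

**Step 4.** Show that (11) holds in equilibrium. Suppose $d_k(\ell)>|\mu_L^k|$, and let $R$ move to $\hat t_k$. Since $d_k(\hat t_k)=0$, type $k$ now votes for him after both realizations, and he loses no vote. With positive probability, type $k$ receives the realization $L$ while the others' recommendations make it decisive. The move is thus profitable. The other inequality in (11) follows in the same way.

Finally, let $\ell$ and $r$ be tolerable, and say $d_k(r)=d_k(\ell)+w$ with $w\ge0$. Then $w<\bar w$ and $d_k(r)<\kappa\le\min\{x(w)+w,\ y(w)\}$, which gives (11). ∎

**Proof of Theorem 2.** The electorate is cohesive by Lemma 2(i). Put $a=|r-\ell|/2$, and extend $\phi$ to an even convex function on $\mathbb R$. A type at distance $e$ from the midpoint $(\ell+r)/2$ has average loss and bias

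$$S(a,e)=\frac{\phi(a+e)+\phi(a-e)}2,\qquad W(a,e)=\phi(a+e)-\phi(a-e).$$

Both functions are symmetric in $(a,e)$. Both are nondecreasing in $a\ge0$, since $S$ is even and convex in $a$, and $W$ is an increment of a convex function. By Lemma 2(iii), the condition $S\le\xi(W)$ is therefore preserved when $a$ or $e$ falls. With Theorem 1, this proves Part (i).

The farthest pivotal type has $e\ge\tau$, with equality only when the midpoint is $m^*$. So $a$ is an equilibrium value if and only if

$$H(a):=\xi(W(a,\tau))-S(a,\tau)\ge0.$$

For $a\ge\tau$ with $w=W(a,\tau)<\bar w$,

$$H(a)=\min\{x(w),\ y(w)-w\}-\phi(a-\tau).$$

This expression is continuous, strictly decreasing by Lemma 2(ii), and positive at $a=\tau$. It eventually turns negative on this domain, because either $w<\bar w$ for all $a$ while $\phi\to\infty$, or $w$ reaches $\bar w$ at some $a>\tau$ and $x(w)\to0$. So it has a unique root $a^*>\tau$, and the equilibrium values form $[0,a^*]$.

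If $e>\tau$, then $W(a^*,e)>W(a^*,\tau)$, because $W(a^*,\cdot)$ is strictly increasing on $[0,a^*]$. Condition $(\ast)$ then fails by Lemma 2(iii). The value $a^*$ is thus attained only at the midpoint $m^*$. For distance losses and $a>\tau$, we have $S(a,\tau)=a$ and $W(a,\tau)=2\tau$. ∎

**Proof of Theorem 3.**

**Step 1.** Collect preliminary facts. A signal's value is nondecreasing in $v_k$ for $v_k\le0$ and nonincreasing for $v_k\ge0$. If $\mathcal C\ne\emptyset$, the values of $v_k$ at which it is consumed therefore form an interval containing zero. Moreover, $\Pr(\mu=0)=0$ in that case. Otherwise, conditioning on $\mu\ne0$ would scale up the cost and all values by the same factor and raise profit. Write $\pi=\Pr(\mu>0)$.

At any profile, $v_k$ is monotone in $t_k$. Suppose $R$ moves to $\ell+\sigma\delta$, where $\delta>0$ and $\sigma=\pm1$, and put $e_k=\sigma(t_k-\ell)$. Then $v_k$ becomes

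$$v_k'=\max\big\{-\delta,\ \min\{\delta,\ 2e_k-\delta\}\big\}.\tag{12}$$

For $\upsilon>0$, the inequality $v_k'>\upsilon$ thus requires both $\delta>\upsilon$ and $e_k>\upsilon$. The inequality $v_k'\ge0$ requires $e_k\ge\delta/2$.

Suppose instead that $\mathcal C\neq\emptyset$ and one candidate copies the other. Consumers then follow the sign of $\mu$, and the other types toss coins. So $R$ wins with probability $\rho\pi+(1-\rho)(1-\pi)$, where $\rho$ is the probability that the consumers' choice prevails. Since $\rho=1$ exactly when $\mathcal C$ is a majority, this probability equals $\pi$ if and only if (b) holds.

**Step 2.** Show necessity. Suppose the median type does not consume. Then $v_M\ne0$, because an unbiased voter can always be sold some signal, and he consumes any signal that another type consumes. Say $v_M<0$. The types with $v_k\le v_M$ form a majority that consumes nothing and votes for $L$. Candidate $R$ would gain by copying $L$. This proves (a).

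Given (a), $R$ can guarantee himself at least $\pi$. If $\ell\ne t_M$, he moves to $t_M$. If $\ell=t_M$, he moves slightly to the right of it. In either case, the median type and all types on one side of it vote for him whenever $\mu>0$. Likewise, $L$ can guarantee $1-\pi$. So $R$'s equilibrium payoff is $\pi$. Since either candidate may copy the other, (b) follows.

Suppose $\ell$ is not secure with margin $\upsilon_L$. If the first set in Definition 4 is a majority, let $R$ choose the corresponding $\sigma$ and a $\delta$ slightly above $\upsilon_L$. If the second set is a majority, let him choose $\delta$ close to zero. By (12), that majority votes for him whenever $\mu\ge-\upsilon_L$, an event of probability greater than $\pi$. The same argument for $r$ completes (c).

**Step 3.** Show sufficiency. Condition (c) implies $|\ell-t_M|\le\upsilon_L$ and $|r-t_M|\le\upsilon_R$, since otherwise the first set in Definition 4 would contain the median type and all types beyond it. The median type therefore follows the sign of $\mu$ on path.

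When $\mu>0$, every type with $v_k\ge v_M$ votes for $R$, because the non-consumers among them have $v_k>0$ by (a) and Step 1. The case $\mu<0$ is symmetric. So $R$'s payoff is $\pi$, and copying is unprofitable by (b).

After any other move by $R$, (12) shows who may support him when $\mu<0$. These voters lie in the first set of Definition 4 if $\delta>\upsilon_L$, and in the second if $\delta\le\upsilon_L$. Both sets are minorities, so he obtains at most $\pi$. The argument for $L$ is the same.

When $\mathcal C=\mathcal K$, the last claim of the theorem follows from the definition of the median. ∎

### A.3 Proofs for Sections 3.3 and 4

**Proof of Proposition 1.** Part (i) follows from Lemma 2(iii) and Theorem 2, with $m^*=0$ and $\tau\in\{0,t\}$.

For Part (ii), let $0<\varepsilon<1/4$ and

$$c(s)=\tfrac23\big(\sqrt{s^2+\varepsilon^2}-\varepsilon\big)+\tfrac16\big(1-\sqrt{1-s^2}\big).$$

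Then $1/2<c(1)<5/6$ and $c'(1^-)=\infty$. So Assumptions 1 and 2 hold, and $\bar w>1/6$. Since $g(\xi(0))=1/2$ and $g(s)\ge\frac23(1-\varepsilon/s)$, we have $\xi(0)\le4\varepsilon$.

If $2t<\kappa$, the electorate is cohesive. Condition $(\ast)$ for the centrists then gives $a\le4\varepsilon$ in every equilibrium $(-a,a)$.

At the profile $(0,1/6)$, each type's average loss and bias tend to $1/12$ and $1/6$ as $t\to0$. On $[0,\bar w)$, the function $\xi$ is continuous and $\xi(w)>w/2$. This profile is therefore an equilibrium for small $t$, and policy polarization is at least $1/12$. Taking $\varepsilon<1/(48N)$ completes the proof. ∎

**Proof of Proposition 2.** Multiplying policies and posteriors by $\lambda$, we may compute with $\lambda=1$. All posteriors in $[-1/2,1/2]$ remain available. By Proposition 1, personalized polarization is $1/2-3t$. By Appendix A.1, a voter with bias $w$ pays attention at most $(1/4-w)^+$.

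For $0<w<1/8$, let $z=z(w)=(1+\sqrt{1-8w})/4$. Then $2z^2=z-w$, $z>1/4>2w$, and $z>1/2-2w$.

Suppose that voters with $v_k=w$ and $v_k=-w$ both consume a signal with attention $J=\mathbb E\mu^2$. Adding their participation constraints gives

$$2J\le\mathbb E(|\mu|-w)^+\le\frac{J+z^2}{2z}-w,$$

where the second inequality uses $|\mu|\le(\mu^2+z^2)/(2z)$ and $z\ge2w$. This rearranges to $(J-z^2)(2-1/(2z))\le0$, so $J\le z^2$. The signal with posteriors $\pm z$ attains the bound.

*Case 1: $t<1/18$.* Here $z=z(2t)>1/2-3t$. At the profile $(-z,z)$, the values of $v_k$ are $-2t,0,2t$. Everybody consumes the signal $\pm z$, which earns $z^2>1/4-5t/2$. No signal consumed by both extreme types earns more. Any other signal earns at most $\max\{\frac23(\frac14-2t),\frac1{12}\}$, which is smaller. So $\pm z$ is optimal, and the profile is an equilibrium by Theorem 3.

*Case 2: $1/18\le t<1/8$.* Let $z=z(t)$ and $(\ell,r)=(t-z,\,z)$. The values of $v_k$ are $-3t,-t,t$. Exactly the centrist and right-leaning types consume the signal $\pm z$, which earns

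$$\tfrac23z^2=\frac{z-t}3>\max\Big\{\frac16-t,\ \frac{1/4-t}3\Big\}.$$

No other signal with this audience earns more. A signal consumed by the left-leaning type earns at most $1/4-3t\le1/6-t$. A signal consumed by only one of the other two types earns at most $(1/4-t)/3$. So $\pm z$ is optimal.

The consumers form a majority that contains the median type, and both of their bliss points lie within $z$ of both policies. By Theorem 3, the profile is an equilibrium. Its half-distance is $z-t/2>1/2-5t/2>1/2-3t$. ∎

**Proof of Proposition 3.** As before, we ignore the types that are not pivotal.

*Necessity.* Condition (ii) is immediate. Since $|v_j-v_k|\le2|t_j-t_k|<2\bar w$, all non-consumers favor the same candidate, say $L$. In the notation of Step 3 of the proof of Theorem 1, $f=\underline f$. Copying $L$ leaves the consumers' votes unchanged, so it is profitable for $R$ unless $\overline f=f$. Hence there are no non-consumers.

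A move by $R$ to a point of $[\ell,r]$ gives $v_j'\ge\min\{0,v_j\}$ for every $j$, so it loses no vote. The same is true for $L$. Step 4 of that proof, with $t_k$ in place of $\hat t_k$, now gives $(\ast)$ whenever $t_k\in[\ell,r]$.

*Sufficiency.* Types outside $[\ell,r]$ have bias $\Delta$. If $\Delta\ge\bar w$, there are none by (i), and the "if" direction of Theorem 1 applies.

Let $\Delta<\bar w$, and write $x=x(\Delta)$ and $y=y(\Delta)$. A profitable move by $R$ to $a'$ must win some type after bad news. By (i), that type lies outside $[\ell,r]$. By (12), winning a type with $t_k>r$ requires that $a'$ and $t_k$ both exceed $\ell+y$. Winning a type with $t_k<\ell$ requires that both be below $\ell-x$.

In the first case, the move to $\ell+y+\varepsilon$ is at least as good as $a'$ for small $\varepsilon$. It wins every type with $t_k>\ell+y$ after both realizations, and it is closer than $a'$ to every other type. In the second case, the same holds for $\ell-x-\varepsilon$. By (ii), no move is profitable. The argument for $L$ is the mirror image. ∎

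**Proof of Proposition 4.** At the profile $(-a,a)$, type $k$ has bias $w(a)=u(a,|k|)-u(a,-|k|)$. This is nondecreasing in $a$ by increasing differences. The function in question equals

$$\begin{cases}-x(w(a))-u(-a,k)&\text{if }k\le0,\\[2pt] w(a)-y(w(a))-u(a,k)&\text{if }k>0.\end{cases}$$

In both cases, the terms that involve $w(a)$ add up to a nondecreasing function of $a$, by Lemma 2(ii). The remaining term is strictly increasing for $a\ge|t_k|$, by single-peakedness. ∎
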